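\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{On the Law of Large Numbers for the Discrete Fourier Transform\\ at Frequencies Drawn from a Self-Similar Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be real random variables, each distributed as $X$, with arbitrary dependence. It is known that if $E|X|<\infty$, then $n^{-1}\sum_{k\le n}e^{ikt}X_k\to0$ almost surely for Lebesgue almost all $t$. We find the exact moment condition when Lebesgue measure is replaced by any non-atomic self-similar measure $\mu$ on the line. The convergence holds for $\mu$-almost all $t$, whatever the joint distribution, if and only if $E|X|\Psi(|X|)<\infty$, where $\Psi$ is an explicit integral of the Fourier decay of $\mu$. For the Cantor measure, and for every such $\mu$ whose Fourier transform does not tend to zero, the condition is $E|X|\log\log(4+|X|)<\infty$.
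\end{abstract}

\section{Introduction and Results}

Identically distributed random variables need not obey the law of large numbers, but their discrete Fourier transform does so at a typical frequency. For a sequence $(X_n)_{n\ge1}$ of real random variables and $t\in\mathbb R$, write
$$S_n(t)=\sum_{k=1}^n e^{ikt}X_k.$$
Zhang (2017) deduced the following result from the theorem of Carleson (1966).

\begin{proposition}[Zhang]\label{zhang}
If the $X_n$ are identically distributed and integrable, then for Lebesgue almost all $t$ we have $S_n(t)/n\to0$, $P$-a.s.
\end{proposition}

Zhang also obtained rates under higher moments, and Vishakha (2024) studied random fields. Both papers use Lebesgue measure on the frequencies. Mukeru (2021) gave sufficient conditions for trigonometric series to converge almost everywhere for singular measures with power Fourier decay, a class that excludes the Cantor measure.

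For a stationary integrable sequence, the ergodic theorem leaves only countably many exceptional frequencies, so every non-atomic measure serves as well as Lebesgue measure. Proposition \ref{zhang} assumes nothing about the joint distribution, and in that setting the choice of measure matters. We ask which moment is needed when the frequency is drawn from a fractal measure, and we answer this for all non-atomic self-similar measures on the line.

Let $g_a(t)=\rho_at+b_a$, with $0<|\rho_a|<1$, be finitely many maps of $\mathbb R$, and let $(p_a)$ be positive weights with sum one. The associated \emph{self-similar measure} is the probability measure $\mu$ satisfying $\mu=\sum_ap_a\,\mu\circ g_a^{-1}$. We assume that $\mu$ has no atoms. No separation or arithmetic condition is imposed on the maps. With logarithms to base $2$, define
$$\widehat\mu(\xi)=\int e^{i\xi t}\mu(dt),\qquad \Delta(x)=\sup_{|\xi|\ge x}|\widehat\mu(\xi)|,\qquad
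\Psi(x)=1+\int_2^{\max(x,2)}\frac{\Delta(y)}{y\log y}\,dy .$$
The measure $\mu$ is called \emph{Rajchman} if $\Delta(x)\to0$ as $x\to\infty$. In the next three statements, $\mu$ is a non-atomic self-similar measure and $X$ is a real random variable.

\begin{theorem}\label{suff}
Assume that
\begin{equation}\label{moment}
E\big[|X|\,\Psi(|X|)\big]<\infty .
\end{equation}
If every $X_n$ is distributed as $X$, then for $\mu$-almost all $t$,
\begin{equation}\label{law}
\lim_{n\to\infty}\frac{S_n(t)}{n}=0,\qquad P\text{-a.s.}
\end{equation}
\end{theorem}

Normalized Lebesgue measure on $[-\pi,\pi]$ is self-similar and has bounded $\Psi$, so Theorem \ref{suff} contains Proposition \ref{zhang}. The second theorem shows that (\ref{moment}) is necessary, for each $\mu$ and each marginal distribution.

\begin{theorem}\label{nec}
If (\ref{moment}) fails, there is a sequence $(X_n)_{n\ge1}$, with every $X_n$ distributed as $X$, such that for $\mu$-almost all $t$,
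$$\limsup_{n\to\infty}\frac{|S_n(t)|}{n}=\infty,\qquad P\text{-a.s.}$$
\end{theorem}

Say that $X$ \emph{obeys the strong law for $\mu$} if, for every sequence of variables distributed as $X$, (\ref{law}) holds for $\mu$-almost all $t$.

\begin{cor}\label{cor}
(a) If $E|X|\log\log(4+|X|)<\infty$, then $X$ obeys the strong law for $\mu$. The converse holds for all $X$ if and only if $\mu$ is not Rajchman.

(b) Every integrable $X$ obeys the strong law for $\mu$ if and only if
\begin{equation}\label{series}
\sum_{n\ge2}\frac{\Delta(n)}{n\log n}<\infty .
\end{equation}
\end{cor}

For example, let $\mu_\lambda$, $0<\lambda<1$, be the law of $\sum_{n\ge0}\pm\lambda^n$ with independent fair signs. By Erd\H os (1939) and Salem (1943), $\mu_\lambda$ fails to be Rajchman exactly when $1/\lambda$ is a Pisot number other than $2$. These are therefore exactly the parameters for which the $\log\log$ moment is necessary and sufficient. They include $\lambda=1/3$, which gives a middle-thirds Cantor measure. For $\lambda=2/7$ the dimension is smaller, yet a first moment suffices, because $\widehat\mu_\lambda$ decays like a power of $1/\log|\xi|$ (Kershner, 1936). When $1/\lambda$ is a Salem number, the decay bound of Marshall-Maldonado and Solomyak (2026) is too weak to decide (\ref{series}), and we do not decide it here.

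The series (\ref{series}) appears in Lyons (1986), as a sufficient condition for a general measure to be carried by normal numbers. Algom, Rodriguez Hertz and Wang (2021) proved that, for self-similar measures, the Rajchman property alone implies normality. The strong law behaves differently. Baker and Banaji (2026, Theorem 1.2) construct, for every positive $\phi\le1$ tending to zero, a Rajchman self-similar measure with $\limsup_{\xi\to\infty}|\widehat\mu(\xi)|/\phi(\xi)>0$. If $\phi(\xi)=(\log\log\xi)^{-1/2}$ for large $\xi$, then $\Psi$ is unbounded. So there are Rajchman self-similar measures for which a first moment is not enough.

The main step in the proof of Theorem \ref{suff} is Lemma \ref{key}, which bounds in $L^2(\mu)$ the exponential sum over an arbitrary finite set of integers. We split the set into very lacunary pieces and pairs of distant clusters. The lacunary pieces are treated by martingale approximation, a classical device for lacunary series (Philipp and Stout, 1975); stopping times adapted to a self-similar measure are also used by Algom, Rodriguez Hertz and Wang (2021). Each pair of clusters gains a constant factor, in the spirit of the Erd\H os--Kahane argument (see Mosquera and Shmerkin, 2018). The two gains have to be multiplied to reach the exact function $\Psi$.

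\begin{remark}\label{rem}
(a) As in Zhang (2017), Theorem \ref{suff} needs only $P(|X_n|>y)\le P(|X|>y)$ for all $n$ and all $y\ge0$.

(b) If $\mu$ is any probability measure on $\mathbb R$ with $\sum_{n\ge1}\sqrt{\Delta(n)}/n<\infty$, then every integrable $X$ obeys the strong law for $\mu$. We do not claim that this condition is sharp.
\end{remark}

\section{Proofs}

The letter $C$ stands for positive constants that depend only on $\mu$ and need not be the same at each appearance. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and
$$D_A(t)=\sum_{k\in A}e^{ikt}$$
for a finite set $A\subset\mathbb Z$. Put $\delta_l=\Delta(2^{2^l})$ for $l\ge0$. The integral of $1/(y\log y)$ over $[2^{2^l},2^{2^{l+1}}]$ does not depend on $l$, and $\Delta$ is non-increasing. Hence
\begin{equation}\label{discrete}
C^{-1}\Psi(x)\le 1+\sum_{l\ge0}\delta_l\,I\{2^{2^l}\le x\}\le C\Psi(x).
\end{equation}

Fix $K\ge1$ such that $\mu$ is supported in $[-K,K]$, and let $\rho_*=\min_a|\rho_a|$. On an auxiliary probability space, let $a_1,a_2,\dots$ be independent letters with law $(p_a)$. Then $T=\lim_n g_{a_1}\circ\dots\circ g_{a_n}(0)$ has law $\mu$. For $s\ge1$, let $\tau(s)$ be the first $n\ge0$ with $|\rho_{a_1}\cdots\rho_{a_n}|\le1/s$, and let $\mathcal F_s$ be the $\sigma$-field of this stopping time. These $\sigma$-fields increase with $s$, and
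$$T=T_s+\rho(s)T_s',\qquad \rho_*/s\le|\rho(s)|\le1/s,$$
where $T_s$ and $\rho(s)$ are $\mathcal F_s$-measurable, and $T'_s$ has law $\mu$ and is independent of $\mathcal F_s$. Consequently,
\begin{equation}\label{basic}
|T-T_s|\le K/s,\qquad \big|E(e^{i\xi T}\mid\mathcal F_s)\big|=|\widehat\mu(\rho(s)\xi)|\le\Delta(\rho_*|\xi|/s).
\end{equation}

Three lemmas precede the proof of Theorem \ref{suff}. The first collects the consequences of self-similarity.

\begin{lemma}\label{analytic}
(a) For every $x>0$ there is $\xi\in[x,x/\rho_*]$ with $|\widehat\mu(\xi)|=\Delta(x)$. Moreover,
$$\theta:=\sqrt{(1+\Delta(1))/2}<1 .$$

(b) Let $q\ge1$, and let the real numbers $\xi_1,\dots,\xi_q$ satisfy $|\xi_1|\ge4^q$ and $|\xi_{v+1}|\ge4^q|\xi_v|$. If $|c_v|\le1$ for all $v$, then
$$\Big\|\sum_{v=1}^q c_ve^{i\xi_vt}\Big\|\le q\Delta(2^q)+C\sqrt q .$$

(c) Let $q\ge1$, and let $B,B'\subset\mathbb Z$ have $r\ge2$ elements each. If $\dist(B,B')\ge q\max(\diam B,\diam B')$, then
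$$\|D_{B\cup B'}\|\le2\theta\max(\|D_B\|,\|D_{B'}\|)+Cr/q .$$
\end{lemma}

\begin{proof}
(a) If $|\xi|\ge x/\rho_*$, take $s=\rho_*|\xi|/x$. Then $|\rho(s)\xi|\in[x,x/\rho_*]$, and $|\widehat\mu(\xi)|\le E|\widehat\mu(\rho(s)\xi)|$ by (\ref{basic}). Since $|\widehat\mu|$ is even and continuous, the supremum defining $\Delta(x)$ is attained in $[x,x/\rho_*]$. If $|\widehat\mu(\xi)|=1$ for some $\xi\ne0$, then $\mu$ is carried by a countable set. As $\mu$ has no atoms, $\Delta(1)<1$.

(b) We may assume $\rho_*2^q\ge q$, since the claim is trivial for bounded $q$. Put $s_0=1$, $s_v=q|\xi_v|$ and $Z_v=E(e^{i\xi_vT}\mid\mathcal F_{s_v})$. By (\ref{basic}),
$$|Z_v-e^{i\xi_vT}|\le 2K/q,\qquad |E(Z_v\mid\mathcal F_{s_{v-1}})|\le\Delta(\rho_*4^q/q)\le\Delta(2^q).$$
The martingale differences $Z_v-E(Z_v\mid\mathcal F_{s_{v-1}})$ are orthogonal and have $L^2$ norm at most $1$. The norm in question is therefore at most $2K+q\Delta(2^q)+\sqrt q$.

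(c) We may assume $q\ge1/\rho_*$. Choose $z\in B$ and $z'\in B'$, and put $\xi=z'-z$, $U=D_{B-z}$ and $U'=D_{B'-z'}$. Then $|D_{B\cup B'}(t)|=|U(t)+e^{i\xi t}U'(t)|$. Take $s=\rho_*|\xi|\ge1$. The frequencies of $U$ and $U'$ have modulus at most $|\xi|/q$, so (\ref{basic}) gives
\begin{equation}\label{freeze}
|U(T)-U(T_s)|+|U'(T)-U'(T_s)|\le Cr/q .
\end{equation}
It also gives $|E(e^{i\xi T}\mid\mathcal F_s)|\le\Delta(1)$. Expanding the square and conditioning on $\mathcal F_s$, we find
$$E|U(T_s)+e^{i\xi T}U'(T_s)|^2\le(1+\Delta(1))\big(E|U(T_s)|^2+E|U'(T_s)|^2\big).$$
Take square roots, and use (\ref{freeze}) on both sides to replace $T_s$ by $T$.
\end{proof}

Every large set of integers contains one of the two configurations just considered.

\begin{lemma}\label{comb}
Let $q\ge1$ and $r\ge2$ be integers, and let $A\subset\mathbb Z$ be finite with $|A|\ge6q^3r$. Then $A$ contains at least one of the following:

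(i) two sets $B,B'$ of $r$ elements each, with $\dist(B,B')\ge q\max(\diam B,\diam B')$;

(ii) points $x_0,x_1,\dots,x_q$ with $|x_1-x_0|\ge4^q$ and $|x_{v+1}-x_0|\ge4^q|x_v-x_0|$ for $1\le v<q$.
\end{lemma}

\begin{proof}
Form $6q^3$ successive blocks, each of $r$ consecutive elements of $A$, and let $B_0$ be a block of least diameter. At least $3q^3\ge2q^3+1$ blocks lie on one side of $B_0$. By symmetry, suppose that they lie to the right, and call them $B_1,B_2,\dots$ in order. Put $x_0=\max B_0$ and $d_h=\min B_h-x_0\ge1$. If (i) fails, then $d_h<q\diam B_h$, so
$$d_{h+1}\ge d_h+\diam B_h\ge(1+1/q)\,d_h .$$
Since $(1+1/q)^{2q^2}\ge4^q$, the points $x_v=\min B_{1+2q^2v}$, $1\le v\le q$, satisfy (ii).
\end{proof}

For an integer $N\ge1$ and a real number $R\ge1$, define
$$f_N(R)=\max\Big\{\frac{\|D_A\|}{|A|}:\ A\subset\{1,\dots,N\},\ |A|\ge R\Big\},$$
with $f_N(R)=0$ if $R>N$. This quantity is at most $1$, non-increasing in $R$ and non-decreasing in $N$.

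\begin{lemma}\label{key}
For all $N\ge4$,
$$\int_0^\infty f_N(2^u)\,du\le C\Psi(N),\qquad\text{and}\qquad f_N(2^u)\le C\,\frac{(\log\log N)^2}{u^2}\quad\text{for }u>0.$$
\end{lemma}

\begin{proof}
Let $q\ge1$ and $r\ge2$ be integers, and let $A\subset\{1,\dots,N\}$ have at least $q^4r$ elements. Using Lemma \ref{comb} repeatedly, remove from $A$ sets $B\cup B'$ of type (i) or sets $\{x_1,\dots,x_q\}$ of type (ii), until fewer than $6q^3r\le6|A|/q$ points remain.

By Lemma \ref{analytic}(c), a piece of type (i) contributes at most $\theta f_N(r)+C/q$ per point to $\|D_A\|$. By Lemma \ref{analytic}(b), applied with $\xi_v=x_v-x_0$, a piece of type (ii) contributes at most $\Delta(2^q)+Cq^{-1/2}$ per point. Type (ii) can occur only if $2^q\le N$. The triangle inequality now gives
\begin{equation}\label{rec}
f_N(q^4r)\le\theta f_N(r)+\Delta(2^q)I\{2^q\le N\}+Cq^{-1/2}.
\end{equation}

Fix $Q\ge1$ so large that $\theta(1+5/Q)^2<1$, and write $G(u)=f_N(2^u)$. For $u\ge1$, use (\ref{rec}) with $q=2^{\lfloor u\rfloor}$ and $r=\lceil2^{Qu}\rceil$. Since $q^4r\le2^{(Q+5)u}$, we get
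\begin{equation}\label{rec2}
G((Q+5)u)\le\theta\,G(Qu)+h(\lfloor u\rfloor),\qquad\text{where}\quad h(l)=\delta_lI\{2^{2^l}\le N\}+C2^{-l/2}.
\end{equation}
Taking $C\ge1$ makes (\ref{rec2}) true for $0<u<1$ as well.

For $\nu=0,1$, let $J_\nu=\int_0^\infty u^\nu G(u)\,du$. These integrals are finite because $G$ is bounded and vanishes for $u>\log N$. Multiplying (\ref{rec2}) by $u^\nu$ and integrating, we obtain
$$\big((Q+5)^{-1-\nu}-\theta Q^{-1-\nu}\big)J_\nu\le\sum_{l\ge0}(l+1)^\nu h(l).$$
The coefficient on the left is positive by the choice of $Q$. Thus $J_0\le C\Psi(N)$ by (\ref{discrete}), and $J_1\le C(\log\log N)^2$ because $\delta_l\le1$. Finally, $u^2G(u)/2\le J_1$, as $G$ is non-increasing.
\end{proof}

\subsection{Proof of Theorem \ref{suff}}

\begin{proof}
Treating positive and negative parts separately, it is enough to consider variables $X_k\ge0$ with $P(X_k>y)\le P(|X|>y)$ for all $y\ge0$. Since $\Psi\ge1$, we have $E|X|<\infty$. The Borel--Cantelli lemma gives $X_k/k\to0$ a.s., and hence
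$$M_j:=\max_{k\le2^j}X_k=o(2^j),\qquad P\text{-a.s.}$$

For $j\ge1$ and $0<y\le2^j$, let
$$A_j(y)=\{k\le2^j:X_k>y\},\qquad r_j(y)=\big\lceil(2^j/y)^{1/2}\big\rceil .$$
Cut $A_j(y)$, from the left, into blocks of $r_j(y)$ consecutive elements, and let $\mathcal B_j(y)$ be the family of complete blocks. Define
$$V_j(t)=2^{-j}\int_0^{2^j}\sum_{B\in\mathcal B_j(y)}|D_B(t)|\,dy .$$
Suppose that $M_j\le2^j$ and $n\le2^j$. Then $S_n(t)=\int_0^{M_j}D_{A_j(y)\cap[1,n]}(t)\,dy$. The set $A_j(y)\cap[1,n]$ consists of complete blocks and at most $r_j(y)-1\le(2^j/y)^{1/2}$ further points. Therefore, almost surely, for all large $j$ and all $t$,
\begin{equation}\label{max}
2^{-j}\max_{n\le2^j}|S_n(t)|\le V_j(t)+2\,(M_j/2^j)^{1/2}.
\end{equation}

The last term tends to zero, so it remains to estimate $V_j$. Each block satisfies $\int|D_B|\,d\mu\le|B|f_{2^j}((2^j/y)^{1/2})$, and $E|A_j(y)|\le2^jP(|X|>y)$. By Tonelli's theorem,
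\begin{equation}\label{sumV}
\sum_{j\ge1}E\int V_j\,d\mu\le\int_0^\infty P(|X|>y)\,\Sigma(y)\,dy,\qquad \Sigma(y):=\sum_{j\ge1,\ 2^j\ge y}f_{2^j}\big((2^j/y)^{1/2}\big).
\end{equation}
Let $m$ be the least positive integer with $y\le2^m$. Splitting the sum at $j=2m$ and using both parts of Lemma \ref{key}, we find
\begin{align*}
\Sigma(y)&\le\sum_{j=m}^{2m}f_{4^m}(2^{(j-m)/2})+\sum_{j>2m}f_{2^j}(2^{j/4})\\
&\le1+2\int_0^\infty f_{4^m}(2^u)\,du+C\sum_{j\ge3}\frac{(\log j)^2}{j^2}\le C\Psi(4^m).
\end{align*}
Since $4^m\le4\max(y,1)^2$ and $\Delta\le1$, we have $\Psi(4^m)\le\Psi(y)+C\le C\Psi(y)$. As $\Psi$ is non-decreasing, the integral in (\ref{sumV}) is at most $CE[|X|\Psi(|X|)]$, which is finite.

It follows that, for $\mu$-almost all $t$, the series $\sum_jV_j(t)$ converges $P$-a.s. For such $t$ we have $V_j(t)\to0$ a.s., and (\ref{max}) gives (\ref{law}).
\end{proof}

\subsection{Proof of Theorem \ref{nec}}

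If $E|X|=\infty$, take the $X_n$ independent. Then $\limsup|X_n|/n=\infty$ a.s., and the conclusion holds for every $t$, because $|X_n|=|S_n(t)-S_{n-1}(t)|$. From now on we assume $E|X|<\infty$. We shall place large values of $X$ on sets of indices whose exponential sums are large with a fixed $\mu$-probability.

Since (\ref{moment}) fails, (\ref{discrete}) shows, after replacing $X$ by $-X$ if necessary, that
$$\sum_{l\ge0}\delta_l\,E\big[XI\{X\ge2^{2^l}\}\big]=\infty .$$
The terms are non-increasing, so the sum over multiples of $8$ also diverges. That is,
$$\sum_{l\ge0}\gamma_l\beta_l=\infty,\qquad\text{where}\quad\gamma_l=\delta_{8l},\quad\beta_l=E\big[XI\{X\ge2^{2^{8l}}\}\big].$$
Call $l$ \emph{good} if $\gamma_l\ge2^{-l}$ and $\gamma_{\lfloor l/8\rfloor}\le16\gamma_l$. The indices violating the first condition contribute at most $2\beta_0$ to the series. The indices $l\le L$ violating the second contribute at most
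$$\frac1{16}\sum_{l\le L}\gamma_{\lfloor l/8\rfloor}\beta_{\lfloor l/8\rfloor}\le\frac12\sum_{l\le L}\gamma_l\beta_l .$$
Consequently,
\begin{equation}\label{good}
\sum_{l\ \mathrm{good}}\gamma_l\beta_l=\infty,\qquad\text{and}\qquad\delta_l\le\gamma_{\lfloor l/8\rfloor}\le16\gamma_l\quad\text{for good }l.
\end{equation}

For a nonempty word $w$ of length $|w|$, let $g_w(t)=\rho_wt+b_w$ be the corresponding composition of the maps $g_a$, and let $\mu_w=\mu\circ g_w^{-1}$. This is the conditional law of $T$ given that the sequence of letters starts with $w$. In particular, $\mu_w$ is supported in $[-K,K]$.

\begin{lemma}\label{sets}
There is $c>0$, depending only on $\mu$, with the following property. For every nonempty word $w$ and every good $l$ that is large enough in terms of $w$, there is a set $A\subset\{1,\dots,2^{2^{8l}}\}$ such that
$$|A|=\big\lceil|w|2^l/\gamma_l\big\rceil,\qquad\mu_w\big\{t:|D_A(t)|\ge|w|2^l/6\big\}\ge c .$$
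\end{lemma}

\begin{proof}
Put $q=\lceil|w|2^l/\gamma_l\rceil$. As $2^{-l}\le\gamma_l\le1$, we have $2^l\le q\le2|w|4^l$ and $q^{-1/2}\le\gamma_l$. For $v=1,\dots,q^2$, use Lemma \ref{analytic}(a) to choose
$$\xi_v\in[8^{qv},8^{qv}/\rho_*]\quad\text{with}\quad|\widehat\mu(\xi_v)|=\Delta(8^{qv}),$$
and set $\eta_v=\xi_v/|\rho_w|$. For large $l$,
$$\log\eta_v\le24|w|^32^{6l}+\log\frac1{\rho_*|\rho_w|}\le2^{8l}.$$
In particular $8^{qv}\le2^{2^{8l}}$, and so $|\widehat{\mu_w}(\eta_v)|=|\widehat\mu(\xi_v)|\ge\gamma_l$.

Partition $[0,1)$ into $\lceil4K/\gamma_l\rceil$ equal intervals. Classify the indices $v$ by the interval containing the fractional part of $\eta_v$ and by the quadrant containing $\widehat{\mu_w}(\eta_v)$. There are at most $20K/\gamma_l$ classes, and this is at most $q$ for large $l$. Hence some class contains a set $J$ of $q$ indices. Let $A=\{\lfloor\eta_v\rfloor:v\in J\}$.

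The numbers $|\rho_w|\lfloor\eta_v\rfloor$ lie in $[8^{qv}/2,8^{qv}/\rho_*]$. For large $l$, the $q$ of them with $v\in J$ are therefore distinct and satisfy the hypothesis of Lemma \ref{analytic}(b). Since $D_A(g_w(t))=\sum_{k\in A}e^{ikb_w}e^{ik\rho_wt}$, that lemma and (\ref{good}) give
$$\Big(\int|D_A|^2\,d\mu_w\Big)^{1/2}\le q\Delta(2^q)+C\sqrt q\le q(\delta_l+C\gamma_l)\le Cq\gamma_l,$$
with $C$ independent of $w$.

The fractional parts of the $\eta_v$, $v\in J$, differ by at most $\gamma_l/(4K)$. So for $|t|\le K$,
$$|D_A(t)|\ge\Big|\sum_{v\in J}e^{i\eta_vt}\Big|-q\gamma_l/4 .$$
The numbers $\widehat{\mu_w}(\eta_v)$, $v\in J$, lie in one quadrant. Therefore
$$\int|D_A|\,d\mu_w\ge\Big|\sum_{v\in J}\widehat{\mu_w}(\eta_v)\Big|-\frac{q\gamma_l}4\ge\Big(\frac1{\sqrt2}-\frac14\Big)q\gamma_l\ge\frac{q\gamma_l}3 .$$
By the Paley--Zygmund inequality, $\mu_w\{|D_A|\ge q\gamma_l/6\}\ge1/(36C^2)$. Since $q\gamma_l\ge|w|2^l$, the lemma follows.
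\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Choose $H\ge1$ with $P(|X|\le H)\ge1/2$ and $E[XI\{X>H\}]\le1/2$. List the nonempty words so that each occurs infinitely often. By (\ref{good}), we can assign to each entry in turn a finite set of good indices, as large as we wish and not used before, on which $\sum\gamma_l\beta_l\ge1$. This produces disjoint sets $\mathcal L_w$ of good indices such that
\begin{equation}\label{Lw}
\sum_{l\in\mathcal L_w}\gamma_l\beta_l=\infty\qquad\text{for every }w,
\end{equation}
and such that each $l\in\mathcal L_w$ satisfies $l\ge1$, satisfies $2^{2^{8l}}\ge2H$, and is large enough for Lemma \ref{sets}. For $l\in\mathcal L_w$, let $A_l$ be the set given by that lemma, and put
$$G_l=\{t:|D_{A_l}(t)|\ge|w|2^l/6\}.$$

\emph{Construction of the sequence.} Let $X_1$ be distributed as $X$. The other variables are defined on the blocks $\Lambda_j=\{2^j+1,\dots,2^{j+1}\}$, $j\ge0$, independently for different $j$. Write $P_m=P(2^m\le X<2^{m+1})$. Call $l\in\bigcup_w\mathcal L_w$ \emph{admissible} for $j$ if $m:=j-l\ge2^{8l}$, and in that case put
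$$\alpha_{j,l}=2^{j-1}P_m/|A_l| .$$
For $l\in\mathcal L_w$, the size of $A_l$ gives
\begin{equation}\label{alpha}
\frac{\gamma_l}{4|w|}\,2^mP_m\le\alpha_{j,l}\le2^mP_m .
\end{equation}
For fixed $j$, different admissible $l$ correspond to different $m$, and each of these satisfies $2^m\ge2H$. Hence $\alpha_j:=\sum_l\alpha_{j,l}\le E[XI\{X>H\}]\le1/2$.

Take disjoint events $\Omega_{j,l}$ of probabilities $\alpha_{j,l}$, ignoring those of probability zero. Conditionally on $\Omega_{j,l}$, choose independently
\begin{itemize}
\item an integer $u$, uniform on $\{0,\dots,2^{j-1}-1\}$;
\item a variable $Y$ with the law of $X$ given $2^m\le X<2^{m+1}$;
\item a variable $W$ with the law of $X$ given $|X|\le H$.
\end{itemize}
Since $A_l\subset[1,2^m]$ and $m\le j-1$, the set $2^j+u+A_l$ lies in $\Lambda_j$. Put $X_k=Y$ for $k$ in this set, and $X_k=W$ for the other $k\in\Lambda_j$.

For a fixed $k\in\Lambda_j$, the probability that $\Omega_{j,l}$ occurs and $k\in2^j+u+A_l$ is at most $\alpha_{j,l}|A_l|/2^{j-1}=P_m$. So the measure $\sigma_k(F)=P(\{X_k\in F\}\cap\bigcup_l\Omega_{j,l})$ has mass $\alpha_j$ and satisfies
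$$\sigma_k(F)\le\sum_{m:\,2^m\ge2H}P(X\in F,\ 2^m\le X<2^{m+1})+\alpha_jP\big(X\in F\bigm||X|\le H\big)\le P(X\in F).$$
Conditionally on the complement of $\bigcup_l\Omega_{j,l}$, let the $X_k$, $k\in\Lambda_j$, be independent with laws $(P(X\in\cdot\,)-\sigma_k)/(1-\alpha_j)$. Then every $X_k$ is distributed exactly as $X$.

\emph{Divergence.} On $\Omega_{j,l}$ we have
$$S_{2^{j+1}}(t)-S_{2^j}(t)=(Y-W)e^{i(2^j+u)t}D_{A_l}(t)+WD_{\Lambda_j}(t),$$
and $Y-W\ge2^{m-1}$. If $l\in\mathcal L_w$ and $t\in G_l\setminus2\pi\mathbb Z$, it follows that
\begin{equation}\label{jump}
|S_{2^{j+1}}(t)-S_{2^j}(t)|\ge\frac{|w|2^j}{12}-\frac{H}{|\sin(t/2)|}\qquad\text{on }\Omega_{j,l}.
\end{equation}
Define
$$\Gamma_w=\Big\{t\notin2\pi\mathbb Z:\ \sum_{l\in\mathcal L_w}\gamma_l\beta_lI\{t\in G_l\}=\infty\Big\},$$
and fix $t\in\Gamma_w$. Let $\mathcal E_j$ be the union of the $\Omega_{j,l}$ over the admissible $l\in\mathcal L_w$ with $t\in G_l$. The events $\mathcal E_j$ are independent. By (\ref{alpha}),
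$$\sum_jP(\mathcal E_j)\ge\frac1{4|w|}\sum_{l\in\mathcal L_w}I\{t\in G_l\}\,\gamma_l\sum_{m\ge2^{8l}}2^mP_m\ge\frac1{8|w|}\sum_{l\in\mathcal L_w}\gamma_l\beta_lI\{t\in G_l\}=\infty .$$
The second Borel--Cantelli lemma and (\ref{jump}) now give
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\frac{|S_n(t)|}{n}\ge\frac{|w|}{36},\qquad P\text{-a.s., for every }t\in\Gamma_w .
\end{equation}

We claim that $\mu_w(\Gamma_w)\ge c$. Otherwise, since $\mu_w$ has no atoms, the series defining $\Gamma_w$ would be bounded on some set $F$ with $\mu_w(F)>1-c$. But $\mu_w(F\cap G_l)\ge\mu_w(F)+c-1>0$ for all $l\in\mathcal L_w$. Integrating the series over $F$ would then contradict (\ref{Lw}).

Finally, let $\Gamma^{(n)}=\bigcup_{|w|\ge n}\Gamma_w$. For every $h\ge n$, the conditional probability of $\{T\in\Gamma^{(n)}\}$ given the first $h$ letters is at least $c$. By L\'evy's zero--one law, $\mu(\Gamma^{(n)})=1$. Thus $\mu$-almost every $t$ belongs to $\Gamma_w$ for arbitrarily long words $w$, and (\ref{limsup}) completes the proof.
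\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
By Theorems \ref{suff} and \ref{nec}, $X$ obeys the strong law for $\mu$ if and only if (\ref{moment}) holds.

(a) We always have $\Psi(x)\le C\log\log(4+x)$. If $\mu$ is not Rajchman, then $\Delta$ is bounded below, and the reverse inequality holds as well, with another constant. If $\mu$ is Rajchman, then $\Psi(x)=o(\log\log x)$. In that case choose increasing $x_n\ge2^{n+1}$, $n\ge1$, with $\Psi(x_n)\le2^{-n}\log\log x_n$. Let $P(X=x_n)=1/(x_n\log\log x_n)$, with the remaining mass at $0$. Then (\ref{moment}) holds, while $E|X|\log\log(4+|X|)=\infty$.

(b) Condition (\ref{series}) says that $\Psi$ is bounded, and then (\ref{moment}) is equivalent to integrability. If $\Psi$ is unbounded, choose increasing $x_n\ge1$ with $\Psi(x_n)\ge2^n$. Let $P(X=x_n)=2^{-n}/x_n$, with the remaining mass at $0$. Then $X$ is integrable and (\ref{moment}) fails.
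\end{proof}

\section{Appendix: Details about Remark \ref{rem}}

\begin{proof}
(a) The proof of Theorem \ref{suff} used only the stated comparison of tails.

(b) Inequalities (\ref{max}) and (\ref{sumV}) hold for any probability measure $\mu$, so it suffices to show that $\Sigma(y)$ is bounded. If $|A|=n\ge R\ge1$, then
$$\|D_A\|^2\le\sum_{k,k'\in A}\Delta(|k-k'|)\le2n\sum_{h=0}^{n-1}\Delta(h)\le2n\big(2\sqrt R+n\Delta(\sqrt R)\big).$$
Hence $f_N(R)\le2R^{-1/4}+(2\Delta(\sqrt R))^{1/2}$ for all $N$. It follows that
$$\Sigma(y)\le\sum_{h\ge0}\Big(2\cdot2^{-h/8}+\big(2\Delta(2^{h/4})\big)^{1/2}\Big),$$
and this series converges by the hypothesis and Cauchy's condensation test.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARW} Algom, A., Rodriguez Hertz, F. and Wang, Z. (2021). Pointwise normality and Fourier decay for self-conformal measures. \emph{Adv. Math.} 393, 108096.

\bibitem{BB} Baker, S. and Banaji, A. (2026). Self-similar and self-conformal measures with slow Fourier decay. arXiv:2602.05593.

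\bibitem{Ca} Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. \emph{Acta Math.} 116, 135--157.

\bibitem{Er} Erd\H os, P. (1939). On a family of symmetric Bernoulli convolutions. \emph{Amer. J. Math.} 61, 974--976.

\bibitem{Ke} Kershner, R. (1936). On singular Fourier--Stieltjes transforms. \emph{Amer. J. Math.} 58, 450--452.

\bibitem{Ly} Lyons, R. (1986). The measure of non-normal sets. \emph{Invent. Math.} 83, 605--616.

\bibitem{MMS} Marshall-Maldonado, J. and Solomyak, B. (2026). Quantitative weak mixing for typical Salem substitution suspension flows. arXiv:2601.15035.

\bibitem{MS} Mosquera, C. A. and Shmerkin, P. (2018). Self-similar measures: asymptotic bounds for the dimension and Fourier decay of smooth images. \emph{Ann. Acad. Sci. Fenn. Math.} 43, 823--834.

\bibitem{Mu} Mukeru, S. (2021). Some applications of the Menshov--Rademacher theorem. \emph{C. R. Math.} 359, 861--870.

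\bibitem{PS} Philipp, W. and Stout, W. (1975). Almost sure invariance principles for partial sums of weakly dependent random variables. \emph{Mem. Amer. Math. Soc.} 161.

\bibitem{Sa} Salem, R. (1943). Sets of uniqueness and sets of multiplicity. \emph{Trans. Amer. Math. Soc.} 54, 218--228.

\bibitem{Vi} Vishakha (2024). On the law of large numbers and convergence rates for the discrete Fourier transform of random fields. arXiv:2401.00640.

\bibitem{Zh} Zhang, N. (2017). On the law of large numbers for discrete Fourier transform. \emph{Statist. Probab. Lett.} 120, 101--107.

\end{thebibliography}

\end{document}
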